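\documentclass[letterpaper,10pt,conference]{ieeeconf}
\usepackage{times,amsmath,amssymb,cite}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\sgn}{\operatorname{sign}}

\title{\LARGE \bf Local and Global Controllability of Nonlinear Leading Cruise Control}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In Leading Cruise Control (LCC), one autonomous vehicle steers the $n$ human-driven vehicles behind it. The known controllability theorem concerns the linearized model and excludes a pole--zero cancellation. This paper treats the nonlinear model. For identical drivers with an analytic car-following law, we read two integers $k$ and $d$ from the Taylor series of the law; the known theorem is the case $k=1$. For $n\ge k$, small-time local controllability holds if and only if $k$ is odd, or $d$ is odd and at least three. The condition is sufficient for every $n$, and the threshold $n\ge k$ in its necessity is sharp. For heterogeneous optimal velocity drivers whose desired velocities are linear up to a bounded term, we give a necessary and sufficient condition for global controllability and an explicit formula for the infimal transfer time between any two states. When all desired velocities saturate, the condition always holds. As in the linear theory, the global results place no constraint on the input or on the spacings.
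\end{abstract}

\section{Introduction}

A connected and autonomous vehicle (CAV) influences every human-driven vehicle (HDV) behind it, since each driver reacts to the vehicle ahead. Leading Cruise Control (LCC), introduced by Wang, Zheng, Chen, Xu and Li~\cite{lcc}, uses this influence to regulate upstream traffic. Its basic result~\cite[Theorem~1]{lcc} states that the linearized system of one CAV and $n$ identical followers is controllable if the car-following coefficients satisfy
\begin{equation}\label{eq:lin}
\alpha_1-\alpha_2\alpha_3+\alpha_3^2\neq0 .
\end{equation}

Later work added observability and a numerical study of control energy~\cite{lccj}, and treated several CAVs~\cite{deep} and signalized intersections~\cite{chen}. The controllability theorems in these papers again use the linearized model and assume~\eqref{eq:lin}. Heterogeneous drivers were studied in~\cite{ring,mousavi}, also after linearization. For nonlinear car-following models, there are results on well-posedness~\cite{gong}, behavior near collision~\cite{matin} and optimal control~\cite{alanqary}. We are not aware of an exact controllability criterion for nonlinear strings of arbitrary length.

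Linearization leaves two questions open. First, it gives no answer where~\eqref{eq:lin} fails. Such equilibria are exceptional, but they are met as the cruising velocity varies: the parameters used in~\cite{lcc} produce two of them. For general systems with an uncontrollable linearization, there are sufficient conditions~\cite{suss83,suss87,coron} and necessary conditions~\cite{bm18,bm22}, with a gap between them; see also~\cite{bm26}. Second, linearization says nothing about distant states, where the drivers' desired velocity saturates.

We address both questions and obtain the following results.
\begin{itemize}
\item For identical drivers with an analytic law, we give an explicit condition for small-time local controllability that is strictly weaker than~\eqref{eq:lin}. It is sufficient for every $n$, and it is necessary for $n\ge k$, where $k$ is an order of vanishing determined by the law. We also find the optimal exponent, $1/k$, of the required acceleration in terms of the size of the states.
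\item The threshold is sharp. For every even $k$ there is a law under which the CAV controls, locally and in small time, $k-1$ followers but not $k$. When $k=2$, which is the generic way for~\eqref{eq:lin} to fail, two followers are not locally controllable over any fixed horizon.
\item For heterogeneous optimal velocity drivers with desired velocities that are linear up to a bounded term, we characterize global controllability without input or spacing constraints, and compute the infimal transfer time. This contains~\cite[Theorem~1]{lcc}. It also shows that the nonlinear saturating model of~\cite{lcc} is globally controllable whether or not~\eqref{eq:lin} holds.
\end{itemize}

Section~\ref{sec:model} sets up the models. Local controllability is analyzed in Section~\ref{sec:local} and global controllability in Section~\ref{sec:global}. Section~\ref{sec:concl} lists what remains open.

\section{Modeling Framework for Nonlinear LCC}\label{sec:model}

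The CAV has index $0$ and its followers have indices $1,\dots,n$. All variables are deviations from an equilibrium motion with positive spacings and velocity $v^*>0$. We write $p_i$ and $v_i$ for position and velocity, $s_i=p_{i-1}-p_i$ for spacing, and $r_i=v_{i-1}-v_i$ for relative velocity.

\subsection{The Nonlinear Free-Driving System}

Before linearization, the free-driving LCC (FD-LCC) system of~\cite{lcc} is
\begin{equation}\label{eq:sys}
\begin{cases}
\dot p_0=v_0,\quad \dot v_0=u,\\
\dot s_i=r_i,\quad \dot v_i=F(s_i,r_i,v_i),\quad 1\le i\le n,
\end{cases}
\end{equation}
with state $x=(p_0,v_0,s_1,v_1,\dots,s_n,v_n)$ and input $u\in L^\infty$. We assume that $F$ is real analytic near the origin, that $F(0)=0$, and that
\[
\alpha_1=F_s(0),\qquad \alpha=-F_v(0),\qquad \beta=F_r(0)
\]
are positive. These are the sign conditions of~\cite{lcc}, where $\alpha_2=\alpha+\beta$ and $\alpha_3=\beta$. Thus~\eqref{eq:lin} reads $\alpha_1\ne\alpha\beta$.

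\subsection{The Order of a Car-Following Law}

Let $V$ be the equilibrium velocity function, defined near $0$ by $F(s,0,V(s))=0$ and $V(0)=0$. Then $V'(0)=\alpha_1/\alpha$. Put
\[
D(s,r)=F(s,r,V(s))-V'(s)\,r .
\]
The function $D$ measures how fast a driver is pushed off the curve $v=V(s)$. Indeed, $w_i=v_i-V(s_i)$ satisfies
\begin{equation}\label{eq:w}
\dot w_i=-\bar\alpha_i w_i+D(s_i,r_i),
\end{equation}
where
\[
\bar\alpha_i=-\int_0^1F_v\big(s_i,r_i,V(s_i)+\vartheta w_i\big)\,d\vartheta=\alpha+O(|x|).
\]

\begin{definition}[Order]
The order $k$ of $F$ is the order of vanishing of $D$ at the origin, with $k=\infty$ if $D\equiv0$. For finite $k$, let $P(s,r)$ be the homogeneous part of degree $k$ in the Taylor series of $D$, and let $d$ be its degree in $r$.
\end{definition}

Since $D(s,0)=0$, we have $P(s,0)=0$ and $1\le d\le k$. Our criterion is that $k$ be finite and
\begin{equation}\label{eq:crit}
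k\text{ is odd,}\qquad\text{or}\qquad d\text{ is odd and }d\ge3 .
\end{equation}

\begin{remark}
As $D_r(0,0)=\beta-\alpha_1/\alpha$, condition~\eqref{eq:lin} is equivalent to $k=1$. If $k\ge2$, then $V(s)=\beta s+O(s^2)$, and~\eqref{eq:w} linearizes to $\dot w_i=-\alpha w_i$. In that case the linearized system has $n$ uncontrollable modes, one for each follower.
\end{remark}

\subsection{Heterogeneous Optimal Velocity Drivers}\label{sec:ovm}

For the global analysis, the followers in~\eqref{eq:sys} obey individual optimal velocity models (OVM),
\begin{equation}\label{eq:ovm}
\dot v_i=a_i\big(V_i(s_i)-v_i\big)+b_ir_i,\qquad a_i,b_i>0 .
\end{equation}
We assume that $V_i:\R\to\R$ is Lipschitz, that $V_i(0)=0$, and that $V_i(s)-\kappa_is$ is bounded for some $\kappa_i\ge0$. The drivers in $\mathcal S=\{i:\kappa_i=0\}$ are called \emph{saturating}. For them we assume
\[
m_i:=\inf V_i<0<M_i:=\sup V_i .
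\]
Two special cases come from~\cite{lcc}.

\emph{Special Case 1:} The linearized system is obtained with $a_i=\alpha$, $b_i=\beta$ and $V_i(s)=(\alpha_1/\alpha)s$. Here $\mathcal S=\emptyset$.

\emph{Special Case 2:} In the nonlinear OVM, the desired velocity ranges from $0$ to $v_{\max}$. For $0<v^*<v_{\max}$, all drivers are saturating, with $m_i=-v^*$ and $M_i=v_{\max}-v^*$.

\section{Local Controllability of LCC Systems}\label{sec:local}

This section concerns identical drivers. Controllability in~\cite{lcc} is required for every horizon, and its standard local counterpart is the following.

\begin{definition}[Local controllability {\rm\cite{coron}}]
System~\eqref{eq:sys} is locally controllable in time $T$ if for every $\varepsilon>0$ there is $\delta>0$ with the following property: whenever $|x^0|,|x^1|\le\delta$, some input with $\|u\|_\infty\le\varepsilon$ takes $x(0)=x^0$ to $x(T)=x^1$. It is small-time locally controllable (STLC) if this holds for every $T>0$.
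\end{definition}

Constants $C$ may depend on $F$, $n$ and $T$. For small data, Gronwall's inequality gives
\begin{equation}\label{eq:small}
\max_{0\le t\le T}|x(t)|\le C\big(|x^0|+\|u\|_\infty\big).
\end{equation}
In particular, sufficiently small maneuvers are collision-free.

\subsection{Three Lemmas}

The first lemma is a case of the Gagliardo--Nirenberg inequality on an interval. Its use to obstruct controllability follows Beauchard and Marbach~\cite{bm18,bm22}.

\begin{lemma}[Interpolation {\rm\cite{nirenberg}}]\label{lem:gn}
For $k\ge2$ and $T>0$ there is $C$ such that every $s\in W^{k+1,\infty}(0,T)$ satisfies
\[
\int_0^T|\dot s|^{k+1}\le C\big(\|s\|_\infty+\|s^{(k+1)}\|_\infty\big)\int_0^T|s|^k .
\]
\end{lemma}

For the positive results we rescale~\eqref{eq:sys} to the model system
\begin{equation}\label{eq:model}
\begin{cases}
\dot X=\beta\sigma_n,\qquad \dot\sigma_0=U/\beta,\\
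\dot\sigma_i=\beta(\sigma_{i-1}-\theta\sigma_i),\\
\dot W_i=-\theta\alpha W_i+P(\sigma_i,\dot\sigma_i),\quad 1\le i\le n,
\end{cases}
\end{equation}
where $\theta\in\{0,1\}$. Its state is $z=(\xi,W)\in\R^{2n+2}$, with $\xi=(X,\sigma_n,\dots,\sigma_0)$. Rescaling, input symmetries and fixed-point arguments are classical tools here~\cite{suss83,suss87,coron}. What has to be shown is that one input moves all $n$ variables $W_i$ independently.

\begin{lemma}\label{lem:model}
Let $P$ be any nonzero homogeneous polynomial of degree $k\ge2$, of degree $d$ in $r$, such that $P(s,0)=0$ and~\eqref{eq:crit} holds. If $\theta=0$, assume $d\ge2$. Then for every $T>0$ there is a continuous map $z\mapsto U_z\in C[0,T]$ such that $U_z$ steers~\eqref{eq:model} from $0$ to $z$ in time $T$.
\end{lemma}

\begin{proof}
Let $L=\theta+\beta^{-1}\frac{d}{dt}$. Every smooth function $y$ gives a solution of the linear equations in~\eqref{eq:model} through
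\begin{equation}\label{eq:flat}
X=\beta y,\qquad \sigma_i=L^{n-i}\dot y,\qquad U=\beta L^n\ddot y .
\end{equation}
The map $(y,\dots,y^{(n+1)})\mapsto\xi$ is triangular and invertible. If $y$ vanishes near $t=0$ and $W(0)=0$, then $W(T)=\Phi(y)$, where
\[
\Phi_i(y)=\int_0^Te^{-\theta\alpha(T-t)}P(\sigma_i,\dot\sigma_i)\,dt .
\]
Let $c\ne0$ be the coefficient of $s^{k-d}r^d$ in $P$. Put $\ell=d$ if $d\ge2$, and $\ell=0$ if $d=1$. By~\eqref{eq:crit}, $k$ or $\ell$ is odd.

\emph{Step 1: Profiles of both signs.} Let $K(\psi)=\int_\R\psi^{k-\ell}\dot\psi^{\ell}$. We claim that, for each $m\ge1$, $K(h^{(m)})$ takes both signs as $h$ ranges over $C_c^\infty(\R)$.

Let $g$ be smooth and nondecreasing, equal to $0$ for $t\le0$ and to $1$ for $t\ge1$. Put $\psi_0(t)=g(t)g(2-t/2)$. Then $K(\psi_0)>0$. This is clear for $\ell=0$, and for $\ell\ge2$ it follows from
\[
K(\psi_0)=\big(1+(-1)^\ell2^{1-\ell}\big)\int_0^1g^{k-\ell}\dot g^{\ell}.
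\]
Choose $\chi_j\in C_c^\infty(1,2)$ with $\int t^l\chi_j=\delta_{jl}$ for $0\le j,l<m$. For $R>4$ set
\[
\psi(t)=\psi_0(t)-\sum_{j<m}\Big(\int t^j\psi_0\Big)R^{-j-1}\chi_j(t/R).
\]
The moments of $\psi$ of orders $0,\dots,m-1$ vanish, so $\psi=h^{(m)}$ with $h\in C_c^\infty(\R)$. The correction is supported in $(R,2R)$, away from $\psi_0$, and is $O(1/R)$ together with its derivative. Hence $K(\psi)=K(\psi_0)+O(R^{1-k})>0$ for large $R$. Replacing $\psi(t)$ by $-\psi(t)$ multiplies $K$ by $(-1)^k$, and replacing it by $\psi(-t)$ multiplies $K$ by $(-1)^\ell$. Both replacements keep the moments zero, which proves the claim.

\emph{Step 2: Separating the followers.} Let $I=(0,T/(4n^2))$. We claim that the convex cone generated by $\Phi(C_c^\infty(I))$ is $\R^n$. Otherwise there is $\eta\ne0$ with $\eta^T\Phi(y)\ge0$ for all $y\in C_c^\infty(I)$. Let $i$ be the smallest index with $\eta_i\ne0$, and put $m=n-i+1$. For $t_0\in I$, $h\in C_c^\infty(\R)$ and small $\tau>0$, take
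\[
y(t)=\beta^{m-1}\tau^mh(t'),\qquad t'=(t-t_0)/\tau .
\]
With $\psi=h^{(m)}$, formula~\eqref{eq:flat} gives
\begin{gather*}
\sigma_i=\psi(t')+O(\tau),\qquad \tau\dot\sigma_i=\dot\psi(t')+O(\tau),\\
\sigma_j=O(\tau),\qquad \dot\sigma_j=O(1)\qquad(j>i).
\end{gather*}
These functions are supported in an interval of length $O(\tau)$.

If $d\ge2$, then $\tau^{d-1}\Phi_i(y)\to ce^{-\theta\alpha(T-t_0)}K(\psi)$, whereas $\Phi_j(y)=O(\tau)$ for $j>i$. If $d=1$, then $\theta=1$ and $P=cs^{k-1}r$. Integration by parts gives, for every $j$,
\[
\Phi_j(y)=-\frac{c\alpha}{k}\int_0^Te^{-\alpha(T-t)}\sigma_j^k\,dt ,
\]
which is $O(\tau^{k+1})$ for $j>i$. In both cases $\tau^{\ell-1}\eta^T\Phi(y)$ converges to a fixed nonzero multiple of $K(\psi)$. By Step~1 the limit can be negative, a contradiction.

\emph{Step 3: Exact steering.} By Step~2 and Carath\'eodory's theorem, each signed unit vector $\pm e_i$ is a nonnegative combination of at most $n$ vectors $\Phi(y)$ with $y\in C_c^\infty(I)$. The map $\Phi$ is homogeneous of degree $k$ and additive over disjoint supports, and a time shift multiplies it by a positive number. We shift these at most $2n^2$ functions into disjoint subintervals of $(0,T/2)$, rescale them and add them in groups. This yields functions $y_i^\pm\in C_c^\infty(0,T/2)$ with pairwise disjoint supports and $\Phi(y_i^\pm)=\pm e_i$.

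Given $z=(\xi,W)$, choose a smooth $y_\xi$, depending linearly on $\xi$, that vanishes on $[0,T/2]$ and produces $\xi$ at time $T$. Put $\omega=W-\Phi(y_\xi)$ and
\[
y=y_\xi+\sum_{i:\,\omega_i\neq0}|\omega_i|^{1/k}\,y_i^{\sgn\omega_i}.
\]
Then $\Phi(y)=W$, and the input~\eqref{eq:flat} is continuous in $z$.
\end{proof}

\begin{lemma}\label{lem:pert}
Under the assumptions of Lemma~\ref{lem:model}, let $\dot z=G_\epsilon(z,U)$ be a family of systems. Suppose that on each compact set $G_\epsilon$ is defined and smooth for small $\epsilon>0$, and converges uniformly to the right side of~\eqref{eq:model} as $\epsilon\to0$. Then for each $T>0$ there are $\rho,M>0$ such that, for all small $\epsilon$, any two states with $|z^0|,|z^1|\le\rho$ are joined in time $T$ by an input with $\|U\|_\infty\le M$.
\end{lemma}

\begin{proof}
The inputs $U_z$ with $|z|\le1$ are bounded by some $M$, and their trajectories in~\eqref{eq:model} lie in a compact set. Let $E(z)$ be the state of the perturbed system at time $T$, starting from $z^0$ with input $U_z$. By Gronwall's inequality, there is $\rho\le1/2$ such that, for small $\epsilon$ and $|z^0|\le\rho$, the map $E$ is defined and continuous on the closed unit ball, with $|E(z)-z|\le1/2$. Then $z\mapsto z-E(z)+z^1$ maps this ball into itself. At a Brouwer fixed point, $E(z)=z^1$.
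\end{proof}

\subsection{The Controllability Criterion}

We can now state the main local result.

\begin{theorem}\label{thm:main}
Consider the FD-LCC system~\eqref{eq:sys} with $n\ge1$ identical HDVs and an analytic law of order $k$.
\begin{enumerate}
\item If $k$ is finite and~\eqref{eq:crit} holds, the system is STLC for every $n$. For each $T>0$ and all small $x^0,x^1$, the input can be chosen with
\[
\|u\|_\infty\le C\big(|x^0|+|x^1|\big)^{1/k},
\]
and no larger exponent is possible.
\item If $k$ is finite and~\eqref{eq:crit} fails, the system is not STLC for any $n\ge k$. If $k=\infty$, it is not STLC for any $n$.
\item For each even $k$ there is a polynomial law of order $k$ that violates~\eqref{eq:crit} and is STLC exactly when $n\le k-1$.
\end{enumerate}
\end{theorem}

\begin{proof}
\emph{Statement 1.} For $k=1$, the linearization is controllable by~\cite[Theorem~1]{lcc}. The inverse function theorem then gives STLC with the stated bound; this is the linear test~\cite[Section~3.1]{coron}.

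Let $k\ge2$. The variables $p_n$, $v_0$, $s_i$, $w_i$ are local coordinates for $x$. Rescale them by
\begin{gather*}
p_n=\epsilon X,\qquad v_0=\epsilon\beta\sigma_0,\qquad s_i=\epsilon\sigma_i,\\
w_i=\epsilon^kW_i,\qquad u=\epsilon U .
\end{gather*}
Since $V(s)=\beta s+O(s^2)$, we have $v_i=\epsilon\beta\sigma_i+O(\epsilon^2)$ on compact sets, and hence $r_i=\epsilon\beta(\sigma_{i-1}-\sigma_i)+O(\epsilon^2)$. By~\eqref{eq:w}, the rescaled system converges to~\eqref{eq:model} with $\theta=1$. The ball $|z|\le\rho$ of Lemma~\ref{lem:pert} contains all states with $|x|\le\epsilon^k/C$, and these are joined by inputs with $\|u\|_\infty\le M\epsilon$. This proves STLC and the bound.

For optimality, let $k\ge1$ and $x^0=0$. By~\eqref{eq:w} and~\eqref{eq:small}, small inputs give $|w_1(T)|\le C\|u\|_\infty^k$. The target with $v_1=\delta>0$ and all other entries zero has $w_1=\delta$. It therefore requires $\|u\|_\infty\ge(\delta/C)^{1/k}$ when $\delta$ is small.

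\emph{Statement 2.} If $k=\infty$, then $w_1\equiv0$ along all small trajectories from the origin, which excludes STLC. Otherwise $k$ is even, and $d$ is even or equal to $1$. Let $c$ be the coefficient of $s^{k-d}r^d$ in $P$. We first find a sign $\varsigma$, constants $T,c_0>0$ and a function $\mu(t)$ such that
\begin{equation}\label{eq:diss}
\varsigma P(s,r)+k\mu s^{k-1}r+(\dot\mu+\bar\alpha\mu)s^k\ge c_0s^k
\end{equation}
for all $s,r\in\R$, $t\in[0,T]$ and $\bar\alpha\ge\alpha/2$.

\emph{Case 1: $d=1$.} Here $P=cs^{k-1}r$. Take $\varsigma=-\sgn c$, $\mu\equiv|c|/k$ and $c_0=\alpha\mu/2$. Any $T$ is allowed.

\emph{Case 2: $d$ is even.} Take $\varsigma=\sgn c$. The polynomial $\varsigma P(1,\varrho)$ has even degree $d\ge2$ and positive leading coefficient. So there is $B\ge0$ with $\varsigma P(1,\varrho)-k|\varrho|\ge-B$ for all $\varrho\in\R$. Put $\mu(t)=(B+1)t$, $T=1/(B+1)$ and $c_0=1$, so that $0\le\mu\le1$. For $s\ne0$, division by $s^k>0$ proves~\eqref{eq:diss} with $\varrho=r/s$. For $s=0$ it follows by continuity.

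Now let $x(0)=0$ and $\|u\|_\infty\le\varepsilon$, and consider follower number $k$, which exists because $n\ge k$. Write $s=s_k$. Each differentiation of $s$ brings in only one more vehicle ahead. Thus $s,\dot s,\dots,s^{(k)}$ are analytic functions of $x$, and $s^{(k+1)}$ is an analytic function of $(x,u)$. All of them vanish at the origin. By~\eqref{eq:small}, $\|s\|_\infty+\|s^{(k+1)}\|_\infty\le C\varepsilon$, and Lemma~\ref{lem:gn} gives
\begin{equation}\label{eq:absorb}
\int_0^T\big(|s|^{k+1}+|\dot s|^{k+1}\big)\le C\varepsilon\int_0^Ts^k .
\end{equation}
For small $\varepsilon$ we have $\alpha/2\le\bar\alpha_k\le2\alpha$. By~\eqref{eq:w} and~\eqref{eq:diss}, the function $Z=\varsigma w_k+\mu s^k$ satisfies $Z(0)=0$ and
\[
\dot Z+\bar\alpha_kZ\ge c_0s^k-C\big(|s|^{k+1}+|\dot s|^{k+1}\big).
\]
Integrating and using~\eqref{eq:absorb}, we obtain
\[
Z(T)\ge\big(c_0e^{-2\alpha T}-C\varepsilon\big)\int_0^Ts^k\ge0
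\]
for small $\varepsilon$. Hence no target with $s_k=0$ and $\varsigma v_k<0$ is reached.

\emph{Statement 3.} For even $k$, take
\[
F(s,r,v)=\alpha(\beta s-v)+\beta r+s^{k-1}r+r^{k+1}.
\]
Then $V(s)=\beta s$ and $D=s^{k-1}r+r^{k+1}$, so the order is $k$ and $d=1$. Statement~2 excludes STLC for $n\ge k$.

Let $n\le k-1$. The variables $\hat w_i=w_i-s_i^k/k$ satisfy
\[
\dot{\hat w}_i=-\alpha\hat w_i-\frac\alpha ks_i^k+r_i^{k+1}.
\]
For small $\tau>0$, rescale time by $t=\tau t'$ and put
\begin{gather*}
u=\tau^{1/2}U,\quad v_0=\beta\tau^{3/2}\sigma_0,\quad s_i=\tau^{i+3/2}\sigma_i,\\
p_n=\tau^{n+5/2}X,\quad \hat w_i=\tau^{1+(k+1)(i+1/2)}W_i .
\end{gather*}
On compact sets $w_i=o(\tau^{i+3/2})$. Hence $v_i=\tau^{i+3/2}(\beta\sigma_i+o(1))$ and $r_i=\tau^{i+1/2}(\beta\sigma_{i-1}+o(1))$. So the equations for $X$ and $\sigma_i$ converge to those of~\eqref{eq:model} with $\theta=0$, and
\[
\frac{dW_i}{dt'}=(\beta\sigma_{i-1})^{k+1}-\frac\alpha k\tau^{k-i-1/2}\sigma_i^k+o(1).
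\]
The middle term tends to zero because $i\le k-1$. The limit is thus~\eqref{eq:model} with $\theta=0$ and the polynomial $r^{k+1}$, whose degree is odd and at least $3$. Apply Lemma~\ref{lem:pert} with horizon $1$. For each small $\tau$, it gives a neighborhood of the origin in which any two states are joined in time $\tau$ with $\|u\|_\infty\le M\tau^{1/2}$.

Given $T$ and $\varepsilon$, fix such a $\tau<T$ with $M\tau^{1/2}\le\varepsilon$. Use $u=0$ on $[0,T-\tau]$. By~\eqref{eq:small}, a sufficiently small initial state stays in that neighborhood, and the transfer is completed on $[T-\tau,T]$.
\end{proof}

For $k=2$ and $n=1$, the competition between a square and a cube in Statement~3 is that of a classical example of Sussmann~\cite{suss83}. In a string, each driver smooths the input once more, and at follower $k$ the odd term can no longer compete.

\subsection{Obstructions over Arbitrary Horizons}

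Case~2 above uses a short horizon. For the common car-following models, a longer horizon does not help.

\begin{theorem}\label{thm:long}
System~\eqref{eq:sys} is not locally controllable in any time $T>0$ in each of the following cases:
\begin{enumerate}
\item $F$ is affine in $r$, $k$ is even or infinite, and $n\ge1$;
\item $k=2$ and $n\ge2$.
\end{enumerate}
\end{theorem}

\begin{proof}
Fix $T$, and let $x(0)=0$ and $\|u\|_\infty\le\varepsilon$ with $\varepsilon$ small.

\emph{Case 1.} Here $D(s,r)=G'(s)r$, where $G$ vanishes to order $k$ at $0$. Choose a sign $\varsigma$ with $\varsigma G\le0$ near $0$. By~\eqref{eq:w}, $Z=\varsigma(w_1-G(s_1))$ satisfies
\[
\dot Z=-\bar\alpha_1Z-\bar\alpha_1\varsigma G(s_1)\ge-\bar\alpha_1Z .
\]
So $Z(T)\ge0$, which excludes $s_1(T)=0$ with $\varsigma v_1(T)<0$.

\emph{Case 2.} If $d=1$, the proof of Statement~2 of Theorem~\ref{thm:main} already applies to every $T$. So let $P=c_1sr+c_2r^2$ with $c_2\ne0$. Put $L=1+\beta^{-1}\frac d{dt}$ and
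\[
J(s)=\int_0^Te^{\alpha t}P(s,\dot s)\,dt,\quad N=\|s_1\|_{H^1}^2+\|s_2\|_{H^1}^2 .
\]
By~\eqref{eq:small}, $N\le C\varepsilon^2$. For $i=1,2$, equation~\eqref{eq:w} gives first $\|w_i\|_\infty\le CN$, then $\|w_i\|_{H^1}\le C\varepsilon\sqrt N$, and finally
\begin{equation}\label{eq:wJ}
e^{\alpha T}w_i(T)=J(s_i)+O(\varepsilon N).
\end{equation}
Moreover,
\[
\beta(Ls_2-s_1)=(v_1-\beta s_1)-(v_2-\beta s_2),
\]
and $v_i-\beta s_i=w_i+V(s_i)-\beta s_i$ with $V'(0)=\beta$. Hence $\|Ls_2-s_1\|_{H^1}\le C\varepsilon\sqrt N$. For small $\varepsilon$ this implies
\begin{equation}\label{eq:NJ}
N\le C\|s_2\|_{H^2}^2,\qquad J(s_1)=J(Ls_2)+O(\varepsilon N).
\end{equation}

Suppose that $s_2(T)=v_1(T)=v_2(T)=0$. Then $w_2(T)=0$, and $\zeta=e^{\alpha t/2}s_2$ vanishes with its derivative at $0$ and $T$. For $f\in H_0^1(0,T)$, expansion gives
\[
J(e^{-\alpha t/2}f)=c_2\int_0^T(\dot f^2+\omega f^2),\quad \omega=\frac{\alpha^2}4-\frac{c_1\alpha}{2c_2}.
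\]
We apply this to $f=\zeta$ and to $f=\beta e^{\alpha t/2}Ls_2=\dot\zeta+\nu\zeta$, where $\nu=\beta-\alpha/2$. The result is
\begin{align*}
&\beta^2J(Ls_2)+(\omega-\nu^2)J(s_2)\\
&\quad=c_2\int_0^T\big(\ddot\zeta^2+2\omega\dot\zeta^2+\omega^2\zeta^2\big)
=c_2\int_0^T(\ddot\zeta-\omega\zeta)^2 .
\end{align*}
Since $\zeta(0)=\dot\zeta(0)=0$, variation of constants gives $\|\zeta\|_{H^2}\le C\|\ddot\zeta-\omega\zeta\|_{L^2}$. Together with~\eqref{eq:wJ} and~\eqref{eq:NJ}, this yields
\[
\beta^2e^{\alpha T}w_1(T)/c_2\ge(C^{-1}-C\varepsilon)N\ge0 .
\]
As $w_1(T)=-V(s_1(T))$, we get $c_2s_1(T)\le0$. So the targets with $s_2=v_1=v_2=0$ and $c_2s_1>0$ are not reached.
\end{proof}

Theorems~\ref{thm:main} and~\ref{thm:long} have the following consequences.

\begin{corollary}\label{cor:models}
Let $T>0$. If $F$ is affine in $r$, as for the OVM, and $n\ge1$, then~\eqref{eq:sys} is locally controllable in time $T$ if and only if $k$ is finite and odd. If $F_{rr}(0)\ne0$, as for the intelligent driver model~\cite{idm}, and $n\ge2$, then it is locally controllable in time $T$ if and only if~\eqref{eq:lin} holds.
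\end{corollary}

\begin{proof}
The first claim is immediate. For the second, $D_{rr}(0,0)=F_{rr}(0)\ne0$ forces $k\in\{1,2\}$.
\end{proof}

\begin{corollary}
Theorems~\ref{thm:main} and~\ref{thm:long} also hold for nonlinear car-following LCC, where a head vehicle moves at velocity $v^*$ and the CAV obeys $\dot s_0=-v_0$, $\dot v_0=F(s_0,-v_0,v_0)+\hat u$.
\end{corollary}

\begin{proof}
Set $p_0=-s_0$ and $u=F(s_0,-v_0,v_0)+\hat u$. The two systems have the same trajectories, and $|u-\hat u|\le C|x|$. Estimate~\eqref{eq:small} holds for both, so bounds on one input transfer to the other.
\end{proof}

\begin{remark}\label{rem:ex}
For the OVM, $D=(\beta-V'(s))r$. In physical variables, the desired velocity used in~\cite{lcc} is $15\big(1-\cos\frac{\pi(s-5)}{30}\big)$ for $5<s<35$, and $\beta=0.9$. Then $k=2$ at $v^*\approx2.71$ and $v^*\approx27.29$\,m/s, where not even one follower is locally controllable. If instead $\beta=\pi/2$ and $v^*=15$\,m/s, then $k=3$. Here~\eqref{eq:lin} fails as well, yet strings of every length are STLC.
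\end{remark}

\section{Global Controllability and Transfer Time}\label{sec:global}

We turn to the heterogeneous model of Section~\ref{sec:ovm}. As in the definition of controllability in~\cite{lcc}, neither the input nor the state is constrained.

\begin{definition}[Global controllability]
The system is globally controllable if every state can be steered to every other state in some finite time.
\end{definition}

\begin{lemma}[Poincar\'e--Miranda {\rm\cite{kulpa}}]\label{lem:pm}
Let $f:[-1,1]^m\to\R^m$ be continuous. If, for each $j$, $f_j(y)\le0$ when $y_j=-1$ and $f_j(y)\ge0$ when $y_j=1$, then $f$ has a zero.
\end{lemma}

Define $q_i=v_i+a_ip_i-b_is_i$. The variables $p_0$, $v_0$ and $(p_i,q_i)_{1\le i\le n}$ are linear coordinates for $x$, in which~\eqref{eq:ovm} becomes
\begin{equation}\label{eq:pq}
\begin{cases}
\dot p_i=q_i-(a_i+b_i)p_i+b_ip_{i-1},\\
\dot q_i=a_iV_i(p_{i-1}-p_i).
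\end{cases}
\end{equation}
A similar integration of the acceleration law underlies the spacing bounds in~\cite{gong,alanqary}. For states $x^0,x^1$, put $\Delta_i=q_i(x^1)-q_i(x^0)$ and
\[
T^*=\max_{i\in\mathcal S}\,\max\Big\{\frac{\Delta_i}{a_iM_i},\frac{\Delta_i}{a_im_i}\Big\},
\]
with $T^*=0$ if $\mathcal S=\emptyset$. Finally, let
\[
\varphi_i(\lambda)=b_i\lambda+a_i\kappa_i,\quad
\gamma_i(\lambda)=\lambda^2+(a_i+b_i)\lambda+a_i\kappa_i .
\]

\begin{theorem}\label{thm:global}
Under the assumptions of Section~\ref{sec:ovm}, the FD-LCC system is globally controllable if and only if
\begin{equation}\label{eq:glob}
\gamma_j(-a_i\kappa_i/b_i)\neq0\quad\text{for all } i\notin\mathcal S,\ i\le j\le n .
\end{equation}
If~\eqref{eq:glob} holds, then $x^1$ is reachable from $x^0$ at every time $T>T^*$ and at no time $T<T^*$.
\end{theorem}

\begin{proof}
\emph{Step 1: Necessity.} If~\eqref{eq:glob} fails, there are $\lambda<0$ and $i\le j$ with $\varphi_i(\lambda)=\gamma_j(\lambda)=0$. For these $\lambda$ and $j$, take the largest such $i$. Put $\rho_i=1$ and $\rho_{l+1}=\gamma_l(\lambda)\rho_l/\varphi_{l+1}(\lambda)$ for $i\le l<j$. By~\eqref{eq:pq}, $Y_l=\lambda p_l+q_l$ satisfies
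\[
\dot Y_l=\lambda Y_l+\varphi_l(\lambda)p_{l-1}-\gamma_l(\lambda)p_l+a_l\big(V_l(s_l)-\kappa_ls_l\big).
\]
In the derivative of $Y=\sum_{l=i}^j\rho_lY_l$, the middle terms cancel. So $\dot Y-\lambda Y$ is bounded independently of the input. Since $\lambda<0$, the nonzero linear functional $Y$ is bounded on the set of all states reachable from the origin. The system is therefore not globally controllable.

\emph{Step 2: The lower bound.} For $i\in\mathcal S$ we have $a_im_i\le\dot q_i\le a_iM_i$. Every transfer thus takes time at least $T^*$.

\emph{Step 3: A controllable linear part.} From now on assume~\eqref{eq:glob}. Let $\xi$ collect all coordinates except $(q_i)_{i\in\mathcal S}$. By~\eqref{eq:pq},
\begin{equation}\label{eq:xi}
\dot\xi=A\xi+Bu+g,
\end{equation}
where the nonzero entries of $g$ are $q_i$ for $i\in\mathcal S$, and $a_i(V_i(s_i)-\kappa_is_i)$ for $i\notin\mathcal S$.

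We check that $(A,B)$ is controllable by the PBH test, as in~\cite{lcc}. Suppose that a left eigenvector of $A$, with eigenvalue $\lambda\in\mathbb C$, annihilates $B$. Denote its entries at $p_i$, $v_0$, $q_i$ by $\pi_i$, $\eta_0$, $\eta_i$. Then $\eta_0=0$. The column of $v_0$ gives $\pi_0=0$, and the column of $q_i$ gives $\pi_i=\lambda\eta_i$ for $i\notin\mathcal S$. For $1\le i\le n$ set
\[
(\rho_i,\hat\varphi_i,\hat\gamma_i)=
\begin{cases}
(\eta_i,\ \varphi_i(\lambda),\ \gamma_i(\lambda)),& i\notin\mathcal S,\\
(\pi_i,\ b_i,\ \lambda+a_i+b_i),& i\in\mathcal S .
\end{cases}
\]
The columns of $p_0,\dots,p_n$ give
\[
\hat\varphi_1\rho_1=0,\quad \hat\gamma_i\rho_i=\hat\varphi_{i+1}\rho_{i+1}\ \ (i<n),\quad \hat\gamma_n\rho_n=0 .
\]
The $\rho_l$ are not all zero. Let $i$ be the first and $j$ the last index at which they are nonzero. Then $\hat\varphi_i=\hat\gamma_j=0$. This forces $i\notin\mathcal S$, $\lambda=-a_i\kappa_i/b_i$ and $\gamma_j(\lambda)=0$, contrary to~\eqref{eq:glob}.

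\emph{Step 4: Spacings as independent inputs.} Fix $x^0$, $x^1$ and $T>T^*$. Constants may now depend on these data. By Step~2, $|g|\le C$ on $[0,T]$ for every input. On a time interval of length $\tau\le1$, \emph{aiming at} a point will mean applying the minimum-energy input that would take $\dot\xi=A\xi+Bu$ from the current value of $\xi$ to that point. By~\eqref{eq:xi}, the true $\xi$ then ends within $C\tau$ of the point. This $C$ depends neither on the starting value nor on the point.

Since $T>T^*$, for each $i\in\mathcal S$ there are numbers $s_i^\pm$ with
\begin{equation}\label{eq:spm}
a_iTV_i(s_i^-)<\Delta_i<a_iTV_i(s_i^+).
\end{equation}
Take parameters $e\in[-1,1]^{\dim\xi}$ and $\vartheta\in[-1,1]^{\mathcal S}$, and put
\[
\bar s_i=\tfrac12(1+\vartheta_i)s_i^++\tfrac12(1-\vartheta_i)s_i^- .
\]
All positions are entries of $\xi$. We can therefore choose $\bar\xi$, affine in $\vartheta$, whose spacings equal $\bar s_i$ for all $i\in\mathcal S$.

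Divide $[0,T]$ into intervals of equal length $h<1$. On each interval except the last, aim at $\bar\xi$ for a time $h^2$ and then set $u=0$. On the last interval, aim at $\xi(x^1)+e$. During the phases with $u=0$, we have $|\xi-\bar\xi|\le Ch$. The aiming phases have total length at most $(T+1)h$. For $i\in\mathcal S$, the function $V_i$ is bounded and Lipschitz. Hence, uniformly in $(e,\vartheta)$,
\begin{align*}
\xi(T)-\xi(x^1)&=e+O(h),\\
q_i(T)-q_i(x^1)&=a_iTV_i(\bar s_i)-\Delta_i+O(h),\quad i\in\mathcal S .
\end{align*}
For fixed $h$, the left sides are continuous in $(e,\vartheta)$. For small $h$, they satisfy the sign conditions of Lemma~\ref{lem:pm}, by~\eqref{eq:spm}. At a zero we have $x(T)=x^1$.
\end{proof}

For identical linear drivers, $\gamma_j(-a_i\kappa_i/b_i)=\alpha_1(\alpha_1-\alpha\beta)/\beta^2$ and $T^*=0$. Theorem~\ref{thm:global} then gives~\cite[Theorem~1]{lcc} and its converse. When all drivers saturate, \eqref{eq:glob} is void, and we obtain the following.

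\begin{corollary}
With the nonlinear OVM of Special Case~2 and arbitrary gains $a_i,b_i>0$, the unconstrained FD-LCC system is globally controllable for every $n$. The infimal transfer time is
\[
T^*=\max_{1\le i\le n}\max\Big\{\frac{\Delta_i}{a_i(v_{\max}-v^*)},\ \frac{-\Delta_i}{a_iv^*}\Big\}.
\]
\end{corollary}

\begin{remark}
For $\mathcal S=\emptyset$, sufficiency in Theorem~\ref{thm:global} also follows from the cancellation test for series connections~\cite{desoer} and Lukes' theorem on bounded perturbations of controllable linear systems~\cite{lukes}. Saturating drivers lie outside that theorem, since each adds an uncontrollable mode $q_i$ to the linear part. Step~4 recovers these modes by using fast motions to create new inputs, an idea familiar from geometric control~\cite{jurdjevic}.
\end{remark}

\begin{remark}
The transfers in Theorem~\ref{thm:global} may use large accelerations and negative spacings, so for constrained maneuvers $T^*$ is only a lower bound. The theorem cannot hold as stated for collision-free motions. In physical variables, $y=v_1-\beta s_1$ obeys $\dot y=\alpha(V(s_1)-\beta s_1-y)$. For the parameters of~\cite{lcc} recalled in Remark~\ref{rem:ex}, $V(s)-\beta s\le1.04$ for all $s\ge0$. Hence no collision-free motion leaves the region $y\le1.04$.
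\end{remark}

\section{Conclusions}\label{sec:concl}

For identical drivers with an analytic law of order $k$ and at least $k$ followers, condition~\eqref{eq:crit} characterizes small-time local controllability of nonlinear LCC, and this bound on the number of followers is sharp. For the heterogeneous optimal velocity drivers of Section~\ref{sec:ovm}, condition~\eqref{eq:glob} characterizes unconstrained global controllability, and saturation costs only the explicit time $T^*$. Three problems remain open: classifying general laws that violate~\eqref{eq:crit} when $n<k$, deciding local controllability over long horizons when $k\ge4$ and $d$ are both even, and describing the states reachable without collision.

\end{document}
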